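# Near-linear approximation schemes for restricted shortest paths with time windows: bounded treewidth or one-sided windows

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives two deterministic approximation schemes for the restricted shortest path problem in which each edge may be entered only during a time window, and waiting is free. Both meet the windows and the delay bound $T$ exactly.

The first scheme handles arbitrary windows on graphs of bounded treewidth, with parallel edges allowed. On $m$ edges its complexity is $O(m\varepsilon^{-3}\log^8(m/\varepsilon))$, whatever the numerical values. The scaling method of Lorenz and Raz (Oper. Res. Lett. 28 (2001) 213) takes order $mn/\varepsilon$ steps on $n$ nodes, even for a path with parallel edges. As a consequence, capacitated lot-sizing with integer data and monotone costs has an approximation scheme that is nearly linear in the number of periods.

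The second scheme handles arbitrary directed graphs with integer times, provided that the windows are all deadlines or all release times. Its complexity is $O((m+n\log n)\log(mT)(\log\log n+\varepsilon^{-2}))$.

## 1. Introduction

In the restricted shortest path problem every edge has a cost and a delay, and one looks for a cheapest path from $s$ to $t$ with delay at most $T$. In many applications time is also restricted along the way, so that an edge can be entered only during a given window [9]. Windows describe scheduled connections, release times and intermediate deadlines. The problem is rich even on a path with parallel edges. There it contains the partition of a delay requirement among discrete service levels [17] and, as shown below, capacitated lot-sizing.

The obstacle to a fast fully polynomial approximation scheme (FPAS) is that rounding errors accumulate. A dynamic program that rounds at every edge needs about $n/\varepsilon$ cost levels. Divide and conquer rounds only logarithmically many times, but it needs short summaries of subproblems. Without windows, a subpath is described by its cost and its delay. With windows, a summary must be a function of the departure time, and the usual bound on its number of pieces multiplies at every level of the recursion.

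Following Warburton [18] and Hassin [12], Lorenz and Raz [15] obtained complexity $O(mn(\log\log n+1/\varepsilon))$. Their method extends to windows. Faster algorithms for the problem without windows were given in [3,2], and Ashvinkumar [1] reached near-linear time on directed graphs. These three algorithms may exceed the delay bound by a factor $1+\varepsilon$. Divide and conquer gives near-linear schemes for delay partition on a path [16], for knapsack [6], and for shallow monotone dynamic programs [13]. Their summaries are functions of a single budget.

Our main contribution is a summary of nearly linear size that is valid for all departure times. Some schedules enter an edge exactly at an end of its window. Such a schedule splits there into two independent parts, so one table for each window end covers all of them. These tables define a staircase function of the departure time. Any other schedule can be slid in time until it hits a window end, and we show that one further linear piece on each step of the staircase covers all these schedules. The summary is rebuilt from the original window ends at every level, so its size does not compound.

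This gives complexity $O(m\varepsilon^{-3}\log^8(m/\varepsilon))$ on graphs of bounded treewidth (Theorem 3). Searching forwards and backwards from the breakpoints of edge functions is known from the study of earliest arrival times without costs [8,10]. The new step is to use such searches to compress approximate cost–time trade-offs.

Lorenz and Raz suggested that their techniques should also serve allocation and partition problems. We obtain an FPAS for capacitated lot-sizing, with integer data and monotone production, holding and backlogging costs, that is nearly linear in the number of periods (Theorem 4). The earlier schemes that we know of [14,7,11] are at least quadratic in that number.

On general directed graphs we obtain near-linear time, up to a factor $\log T$, when times are integers and the windows are all deadlines or all release times (Theorem 5). The algorithm replaces the rounding in [15] by linear interpolation. Its analysis builds on the random clocks of Ashvinkumar [1], but it randomizes the cost alone and keeps time exact.

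Section 2 defines the problem and states the earlier results. Section 3 contains the algorithms and their proofs.

## 2. Problem definition and earlier results

**Definition 1.** Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. Parallel edges are allowed, and there are no loops or isolated nodes. Each edge $e$ has a cost $c_e\ge0$, a delay $d_e\ge0$, and a window $[a_e,b_e]$ whose ends may be infinite. A traveller who is at the tail of $e$ at time $x$ reaches its head at time

$$
f_e(x)=\begin{cases}\max\{x,a_e\}+d_e&\text{if }x\le b_e,\\ \infty&\text{otherwise.}\end{cases}\tag{1}
$$

For a walk $p$, let $f_p$ be the composition of these functions along $p$, and let $c(p)$ and $d(p)$ be its total cost and delay. Given nodes $s\ne t$ and a bound $T\ge0$, a *$T$-path* is a walk from $s$ to $t$ with $f_p(0)\le T$. The problem is to find a $T$-path of minimum cost $c^*$.

An *$\varepsilon$-approximate solution* is a $T$-path of cost at most $(1+\varepsilon)c^*$. We assume $0<\varepsilon\le1$, and count arithmetic operations and comparisons. Treewidth refers to the underlying undirected graph.

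Every $f_p$ is nondecreasing and satisfies $f_p(x)\ge x$. Hence deleting a cycle from a $T$-path leaves a $T$-path, and some optimal solution $p^*$ is simple. For the same reason, Dijkstra's algorithm computes earliest arrival times.

**Theorem 1** (Lorenz and Raz [15, Theorem 4]). *For instances without windows, an $\varepsilon$-approximate solution can be found in time $O(mn(\log\log n+1/\varepsilon))$.*

We use their method of bounding $c^*$, which is unaffected by windows.

**Claim 1** (after [15, Claim 1]). *In time $O((m+n\log n)\log m)$ one can establish that there is no $T$-path, find a $T$-path of cost zero, or find $L_0>0$ with $L_0\le c^*\le nL_0$.*

**Proof.** By binary search, find the least edge cost $L_0$ such that the edges of cost at most $L_0$ contain a $T$-path. They contain a simple one, of cost at most $nL_0$. Every $T$-path has an edge of cost at least $L_0$. □

From now on we assume the third outcome. We also need balanced tree decompositions.

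**Theorem 2** (Bodlaender [4]; Bodlaender and Hagerup [5]). *For fixed $\tau$, given a graph of treewidth at most $\tau$, one can find in linear time a rooted binary tree decomposition with $O(n)$ bags, width at most $3\tau+2$, and depth $O(\log n)$.*

## 3. Main results

We first treat arbitrary windows on graphs of bounded treewidth and apply the result to lot-sizing. We then turn to one-sided windows on general graphs.

For the first part, intersect every window with $[0,T]$ and delete the edges whose windows become empty. This leaves the $T$-paths unchanged and makes all windows finite. The following notion describes the recursion.

**Definition 2.** A *path program* is an acyclic collection of gates. Each gate $g$ represents a family $P_g$ of nonempty walks from a node $u_g$ to a node $v_g$. An *edge gate* represents a single edge. Every other gate is a union of *terms*. A term is either an earlier gate $g'$, or a product $g'g''$, which represents all concatenations of a walk in $P_{g'}$ with a walk in $P_{g''}$. The end nodes must match.

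Let $E_g$ be the set of edges used in $P_g$. An edge gate has *height* zero. The height of any other gate is one more than the largest height of a gate in its terms.

**Lemma 1.** *For bounded treewidth, one can construct in time $O(m\log m)$ a path program with height $O(\log m)$, with $O(1)$ terms per gate, and with $\sum_g|E_g|=O(m\log m)$, in which one gate contains all simple paths from $s$ to $t$.*

**Proof.** Take the decomposition of Theorem 2 and add $s$ and $t$ to every bag. Assign each edge to a bag that contains its ends. Below each bag attach a balanced binary tree of copies of that bag, with one leaf for each assigned edge. The resulting tree has depth $O(\log m)$, at most three children per bag, and bags of size at most $\beta=O(1)$.

Let $E_I$ be the set of edges below a bag $I$. For distinct $u,v\in I$ we construct a gate that uses only $E_I$ and contains all simple paths from $u$ to $v$ in $E_I$. Gates with empty families are omitted. At a leaf, an edge gate suffices.

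Consider such a path at an internal bag $I$, and cut it into maximal segments that lie below a single child. The ends of each segment belong both to $I$ and to that child. Thus there are fewer than $\beta$ segments. Let $g_0(u,v)$ be the union of the children's gates for $(u,v)$, and let

$$
g_{j+1}(u,v)=g_j(u,v)\ \cup\bigcup_{w\in I\setminus\{u,v\}}g_j(u,w)\,g_j(w,v).
$$

After $\lceil\log_2\beta\rceil$ rounds the gate contains the path. Each bag has $O(1)$ gates, and each edge lies below $O(\log m)$ bags. □

Next comes the structural fact on which the algorithm rests.

**Definition 3.** An *anchor* is a pair $z=(e,\theta)$ with $\theta\in\{a_e,b_e\}$. A walk $p$ is *anchored at $(x,y)$* if, for some anchor $(e,\theta)$, it can be written as $p=p'p''$, where $p''$ begins with $e$ and

$$
f_{p'}(x)\le\theta,\qquad f_{p''}(\theta)\le y.
$$

The walk $p'$ may be empty, in which case $f_{p'}$ is the identity.

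**Lemma 2.** *Let $p$ be a nonempty walk. Let $R$ be a nondecreasing function, equal to $\infty$ for all large arguments, such that $R(x)\le y$ whenever $p$ is anchored at $(x,y)$. Suppose that $R$ is constant on an interval $J$, and that $f_p(x)<R(x)$ for some $x\in J$. Then $f_p(x)=x+d(p)$, the interval $J$ is bounded, and*

$$
\min\{f_p(x'),R(x')\}\le x'+d(p)\qquad\text{for every }x'\in J.
$$

**Proof.** Let $e_1,e_2,\ldots$ be the edges of $p$, and let $\Delta_j$ be the total delay of the edges before $e_j$. Put

$$
x^-=\max_j(a_{e_j}-\Delta_j),\qquad x^+=\min_j(b_{e_j}-\Delta_j).
$$

The departure times for which $p$ meets all windows without waiting form the interval $[x^-,x^+]$. On this interval $f_p(x')=x'+d(p)$.

The value $f_p(x)$ is finite. If the traveller who departs at $x$ waited before an edge $e$, then $p$ would be anchored at $(x,f_p(x))$ by $(e,a_e)$. This contradicts $f_p(x)<R(x)$. Hence $x\in[x^-,x^+]$ and $f_p(x)=x+d(p)$.

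A traveller who departs at $x^-$ or at $x^+$ enters some edge exactly at an end of its window. Therefore

$$
R(x^-)\le x^-+d(p),\qquad R(x^+)\le x^++d(p).
$$

The first inequality gives $R(x^-)\le f_p(x)<R(x)$, so all of $J$ lies to the right of $x^-$.

Let $x'\in J$. If $x'\le x^+$, then $f_p(x')=x'+d(p)$. Otherwise $x\le x^+<x'$, so $x^+\in J$ and $R(x')=R(x^+)<x'+d(p)$. In this second case $R$ is finite on $J$. It follows that $J$ is also bounded on the right. □

We now describe the data used by the algorithm. Assume for the moment that all costs are positive integers, and let $0<\delta\le1$. The *budgets* are the integers

$$
B_0=0,\qquad B_{i+1}=\max\{B_i+1,\lfloor(1+\delta)B_i\rfloor\},
$$

up to the first one that reaches a given bound $B_{\max}\ge2$. There are $K=O(\delta^{-1}\log B_{\max})$ budgets. Rounding an integer in this range up to a budget increases it by a factor of at most $1+\delta$.

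For budgets $B'\le B$, let $B''$ be the largest budget not exceeding $\min\{B,(1+\delta)B-B'\}$. We call $(B',B'')$ a *split* of $B$. A budget has at most $K$ splits, and they have two properties.

- **(S1)** Every split of $B$ satisfies $B'+B''\le(1+\delta)B$.
- **(S2)** If $c',c''$ are nonnegative integers with $c'+c''\le B$, then some split of $B$ has $c'\le B'$ and $c''\le B''$.

To see (S2), round both $c'$ and $c''$ up to budgets. Each result is at most $B$, and their sum is at most $(1+\delta)B$.

A *profile* is a nondecreasing, left-continuous function that equals $\infty$ for all large arguments and has finitely many pieces, each constant or of slope one. Its *size* is the number of pieces. Every function of the form (1) with a finite window is a profile. For a profile $F$, write

$$
F^{\leftarrow}(y)=\max\{x:F(x)\le y\}.
$$

We use the conventions $\max\emptyset=-\infty$, $\min\emptyset=\infty$ and $F(\infty)=\infty$.

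Both $F$ and $F^{\leftarrow}$ can be evaluated by binary search. By monotonicity, two profiles can be composed by merging their lists of pieces, and the result has size linear in their total size. The minimum of profiles of total size $N$ has size $O(N)$, because between consecutive breakpoints it is the minimum of one constant and one function of slope one. A sweep computes it in time $O(N\log N)$.

For every gate $g$ and budget $B$, the algorithm computes three kinds of estimates. Here $z=(e,\theta)$ is an anchor with $e\in E_g$.

- $X_g(z,B)$ estimates the latest departure from $u_g$ that reaches the tail of $e$ by time $\theta$.
- $Y_g(z,B)$ estimates the earliest arrival at $v_g$, starting from the tail of $e$ at time $\theta$.
- The profile $F_{g,B}$ estimates the earliest arrival at $v_g$ as a function of the departure time from $u_g$.

For other anchors we put $X_g=-\infty$ and $Y_g=\infty$.

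At the edge gate of $e$, set $X_g(z,B)=\theta$. If $c_e\le B$, set $Y_g(z,B)=\theta+d_e$ and $F_{g,B}=f_e$. Otherwise set both to $\infty$. The remaining gates are processed in order of height, as in Fig. 1.

---

**Anchored Profiles [AP]** $(g)$

Throughout, $(B',B'')$ ranges over the splits of $B$.

1. For every budget $B$ and every anchor $z$ on $E_g$, perform lines 2 and 3.
2. Let $X_g(z,B)$ be the largest of the following values: $X_{g'}(z,B)$ for a term $g'$; and $X_{g'}(z,B)$ and $F^{\leftarrow}_{g',B'}(X_{g''}(z,B''))$ for a term $g'g''$.
3. Let $Y_g(z,B)$ be the smallest of the following values: $Y_{g'}(z,B)$ for a term $g'$; and $Y_{g''}(z,B)$ and $F_{g'',B''}(Y_{g'}(z,B'))$ for a term $g'g''$.
4. For every budget $B$, perform lines 5–8.
5. Let $C$ be the minimum of $F_{g',B}$ over the terms $g'$ and of $F_{g'',B''}\circ F_{g',B'}$ over the terms $g'g''$.
6. Let $R(x)=\min\{Y_g(z,B''):X_g(z,B')\ge x\}$, over all anchors and splits.
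7. For each bounded maximal interval $J=(a,b]$ on which $R$ is constant, let $f_J$ be the function (1) with window $[a,b]$ and delay
$$d_J=\sup_{x\in J}\bigl(\min\{C(x),R(x)\}-x\bigr).$$
8. Let $F_{g,B}$ be the minimum of $R$ and all the functions $f_J$.

Fig. 1. Algorithm Anchored Profiles (AP).

---

The large function $C$ is discarded after line 7. The next two lemmas show that what remains is accurate.

**Lemma 3.** *Let $p\in P_g$ and let $B$ be a budget. In (a) and (b), let $z=(e,\theta)$ be an anchor and let $p=p'p''$, where $p''$ begins with $e$.*

*(a) If $c(p')\le B$ and $f_{p'}(x)\le\theta$, then $X_g(z,B)\ge x$.*

*(b) If $c(p'')\le B$, then $Y_g(z,B)\le f_{p''}(\theta)$.*

*(c) If $c(p)\le B$, then $F_{g,B}\le f_p$.*

**Proof.** We use induction on the height. Edge gates satisfy all three statements. If $p$ comes from a term $g'$, then (a) and (b) are inherited. So let $p=p_1p_2$ come from a term $g'g''$.

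Suppose that the first edge of $p''$ lies in $p_1$. Then (a) is inherited from $g'$. For (b), write $p''=p_1''p_2$, and use (S2) to choose a split that covers the costs of these two walks. Then

$$
F_{g'',B''}(Y_{g'}(z,B'))\le f_{p_2}(f_{p_1''}(\theta))=f_{p''}(\theta).
$$

Suppose instead that the first edge of $p''$ lies in $p_2$. Then (b) is inherited from $g''$. For (a), write $p'=p_1p_2'$ and again choose a covering split. By induction,

$$
F_{g',B'}(x)\le f_{p_1}(x)\le X_{g''}(z,B''),
$$

so line 2 considers a value of at least $x$.

We turn to (c). By (S2), induction and monotonicity, $C\le f_p$. By (S2), (a) and (b), we have $R(x)\le y$ whenever $p$ is anchored at $(x,y)$.

Fix $x$. If $R(x)\le f_p(x)$, we are done. Otherwise apply Lemma 2 to the maximal interval $J$ containing $x$ on which $R$ is constant. This interval is bounded, so line 7 treats it. Since $C\le f_p$, the lemma gives $d_J\le d(p)$. Hence

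$$
F_{g,B}(x)\le x+d_J\le x+d(p)=f_p(x).\qquad\square
$$

**Lemma 4.** *Let $g$ have height $h$, and let $z=(e,\theta)$. Each finite estimate with budget $B$ is realized by a walk $p$ in $G$ of cost at most $(1+\delta)^{2h}B$, in the following sense.*

*(a) For $X_g(z,B)$, the walk goes from $u_g$ to the tail of $e$, and $f_p(X_g(z,B))\le\theta$.*

*(b) For $Y_g(z,B)$, the walk goes from the tail of $e$ to $v_g$, and $f_p(\theta)\le Y_g(z,B)$.*

*(c) For $F_{g,B}(x)$, the walk goes from $u_g$ to $v_g$, and $f_p(x)\le F_{g,B}(x)$. It may depend on $x$.*

**Proof.** This is clear for edge gates. At any other gate, each value in lines 2, 3 and 5 is either inherited or obtained from two earlier estimates. In the latter case we concatenate their walks. By monotonicity, induction and (S1), each such value is realized at cost at most $(1+\delta)^{2h-1}B$. This proves (a) and (b).

A finite value $R(x)$ is realized by concatenating the walks for $X_g(z,B')$ and $Y_g(z,B'')$. By (S1), the cost is at most $(1+\delta)^{2h}B$.

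It remains to show that $F_{g,B}\ge Q$, where $Q=\min\{C,R\}$. Consider $J=(a,b]$. On $J$ we have $f_J\ge Q$ by the choice of $d_J$. To the right of $J$ we have $f_J=\infty$. For $x\le a$ and $x'\in J$, monotonicity gives

$$
Q(x)\le Q(x')\le x'+d_J.
$$

Letting $x'$ decrease to $a$, we get $Q(x)\le a+d_J=f_J(x)$. □

**Complexity.** Consider the program of Lemma 1, and let $k=|E_g|$. For each budget, $R$ is defined by at most $2kK$ pairs of numbers. Thus $R$ and $F_{g,B}$ have size $O(kK)$, with a constant that does not depend on the height.

Lines 2 and 3 make $O(kK^2)$ binary searches in total. For each budget, line 5 takes the minimum of $O(K)$ profiles of size $O(kK)$, and lines 6–8 are sweeps. The gate therefore takes $O(kK^3\log(mK))$ steps, and the whole program takes

$$
O(mK^3\log m\log(mK)).\tag{2}
$$

The proof of Lemma 4 is a recursive procedure for recovering a walk. We store the optimizing choices of lines 2, 3 and 6. A value $C(x)$ is recomputed when needed, in $O(K\log(mK))$ steps.

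If the program has height $H$, the recursion has depth $O(H)$, and each call makes at most two further calls. A call that returns an empty walk makes at most one. Hence a walk with $r$ edges is recovered in $O(rH^2K\log(mK))$ steps.

This gives the first scheme.

**Theorem 3.** *On graphs of bounded treewidth, with parallel edges and arbitrary windows, an $\varepsilon$-approximate solution can be found deterministically in time*

$$
O(m\varepsilon^{-3}\log^8(m/\varepsilon)).
$$

*The hidden constant depends only on the treewidth. Times are only added, subtracted and compared.*

**Proof.** Let $H\ge1$ bound the height of the program, and let $g$ be the gate that contains all simple paths from $s$ to $t$. Suppose that we have bounds $0<L\le c^*\le U\le\max\{n,2\}L$. Scaling as in [15], put

$$
S=\frac{\varepsilon L}{4n},\qquad \tilde c_e=\lfloor c_e/S\rfloor+1,\qquad \delta=\frac{\varepsilon}{10H},\qquad B_{\max}=U/S+n.
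$$

Every walk satisfies $c(p)\le S\tilde c(p)$. The simple optimal path satisfies $\tilde c(p^*)\le B_{\max}$ and $S\tilde c(p^*)\le(1+\varepsilon/4)c^*$.

Run Algorithm AP with the costs $\tilde c$. Let $B$ be the least budget with $F_{g,B}(0)\le T$. By Lemma 3, it exists and $B\le(1+\delta)\tilde c(p^*)$.

Since $(1+\delta)^{2H}\le e^{\varepsilon/5}\le1+\varepsilon/4$, Lemma 4 gives a $T$-path of cost at most $W=(1+\varepsilon/4)SB$. Consequently,

$$
c^*\le W\le(1+\varepsilon/4)^3c^*\le(1+\varepsilon)c^*.
$$

We perform this computation twice. The first run uses the bounds of Claim 1 and $\varepsilon=1$, and computes only $W$. The second uses $L=W/2$, $U=W$ and the required $\varepsilon$, and recovers the walk. In that run $B=O(n/\varepsilon)$. Every scaled cost is at least one, so the walk has $O(n/\varepsilon)$ edges.

In both runs $K=O(\varepsilon^{-1}\log^2(m/\varepsilon))$. Substituting in (2) gives the stated bound, which also covers Claim 1 and the recovery of the walk. □

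We next apply the theorem to *capacitated lot-sizing*. There are $N$ periods, with nonnegative integer demands $r_i$ and capacities $w_i$. Write $\bar r_i$ and $\bar w_i$ for their prefix sums. A plan chooses integers $x_i\in[0,w_i]$. The stock after period $i$ is $y_i=x_1+\cdots+x_i-\bar r_i$, and $y_N=0$ is required. The cost of the plan is

$$
\sum_{i=1}^N\bigl(\pi_i(x_i)+\sigma_i(y_i)\bigr).
$$

The costs are *monotone* if each $\pi_i$ is nondecreasing, $\sigma_i(0)=0$, and $\sigma_i$ does not decrease as its argument moves away from zero in either direction. Cost values are nonnegative integers, each evaluated in one step. We also allow $\sigma_i(y)=\infty$, which expresses limits on storage and backlog. Let $\Gamma\ge2$ bound $\bar r_N$, $\bar w_N$ and all finite cost values.

When all demand falls in the last period and storage is free, this is the allocation of a demand among capacitated plants, a problem mentioned in [15, Section 4].

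**Theorem 4.** *For a feasible instance of capacitated lot-sizing with integer data and monotone costs, a plan of cost at most $1+\varepsilon$ times the optimum can be found deterministically in time*

$$
O(N\varepsilon^{-4}\log^9(N\Gamma/\varepsilon)).
$$

**Proof.** We let time measure the capacity left unused so far, and put $T=\bar w_N-\bar r_N$. The graph is a path with two bundles of parallel edges for each period. Take the budgets with $\delta=\varepsilon/3$ and $B_{\max}=\Gamma$. For each period $i$ and budget $B$, create the following edges of cost $B$.

- In the first bundle, an edge with no window and with delay $w_i-\hat x$, where $\hat x\le w_i$ is the largest amount with $\pi_i(\hat x)\le B$. The edge is omitted if there is no such amount.
- In the second bundle, an edge with delay zero and window $[\bar w_i-\bar r_i-y^+,\ \bar w_i-\bar r_i-y^-]$. Here $y^-\le0\le y^+$ are the extreme stocks in $[-\Gamma,\Gamma]$ with $\sigma_i(y)\le B$. For $i=N$ we use $y^-=y^+=0$.

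These $O(N\varepsilon^{-1}\log\Gamma)$ edges are found by binary searches.

Given a plan of finite cost, round each of its cost terms up to a budget and take the corresponding edges. By induction, the traveller passes period $i$ by time $\bar w_i-(x_1+\cdots+x_i)$. We obtain a $T$-path whose cost is at most $1+\varepsilon/3$ times that of the plan.

Conversely, consider a $T$-path whose edges have parameters $\hat x_i,y_i^-,y_i^+$. Write its time after period $i$ as $\bar w_i-Z_i$. Then $Z_0=0$, $Z_N=\bar r_N$, and

$$
Z_i=\min\{Z_{i-1}+\hat x_i,\ \bar r_i+y_i^+\}\ge\bar r_i+y_i^-.\tag{3}
$$

In particular, all $Z_i$ are nonnegative. Put $Z_i'=\min_{j\ge i}Z_j$ and $x_i=Z_i'-Z_{i-1}'\ge0$. Then $Z_0'=0$ and $Z_N'=\bar r_N$. If $x_i>0$, then $Z_{i-1}'=Z_{i-1}$, and so $x_i\le Z_i-Z_{i-1}\le\hat x_i$.

By (3), $Z_j\ge\min\{Z_{j-1},\bar r_j\}$ for every $j$. Hence

$$
\bar r_i+y_i^-\le\min\{Z_i,\bar r_i\}\le Z_i'\le\bar r_i+y_i^+.
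$$

Thus $(x_i)$ is a plan that costs no more than the path. The graph has treewidth one, and Theorem 3 with accuracy $\varepsilon/3$ completes the proof. □

We now turn to general graphs. Assume that $T\ge1$, the delays and the finite window ends are integers. We no longer truncate windows, and we first suppose that all $b_e$ are infinite. Then

$$
f_e(x+y)\le f_e(x)+y\qquad\text{for all }y\ge0.\tag{4}
$$

The algorithm is shown in Fig. 2. It is a dynamic program over cost levels, in which a cost that falls between two levels is handled by interpolation.

---

**Interpolated Dynamic Program [IDP]** $(G,T,L,\varepsilon)$

1. Put $M=T+1$, $\eta=\varepsilon/8$, $\Lambda=\lceil\log_2 8M\rceil$, $q=\lceil\Lambda/\eta^2\rceil$ and $S=L/q$.
2. Write $c_e/S=k_e+\varphi_e$, with $k_e$ an integer and $0\le\varphi_e<1$.
3. Put $D(v,i)=M$ for all $v$ and all $i<0$.
4. For $i=0,1,\ldots,3q$, perform lines 5 and 6.
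5. Put $D(s,i)=0$. For $v\ne s$, let $D(v,i)$ be the minimum of $D(v,i-1)$ and, over the edges $e=(u,v)$, of
$$f_e\bigl((1-\varphi_e)D(u,i-k_e)+\varphi_eD(u,i-k_e-1)\bigr).$$
6. If $D(t,i)\le T+1/4$, return the walk given by Lemma 6.
7. Return FAIL.

Fig. 2. Algorithm Interpolated Dynamic Program (IDP).

---

**Complexity.** In line 5, only edges with $k_e=0$ refer to the current level. Since $D(u,i)\le D(u,i-1)$, such an edge offers its head a value of at least $D(u,i)$. One run of Dijkstra's algorithm therefore computes the level, with initial keys taken from earlier levels. For each entry we record a minimizing choice that refers only to entries fixed earlier. The table takes $O((m+n\log n)q)$ steps.

For the analysis, let $\xi_e$ equal $k_e+1$ with probability $\varphi_e$, and $k_e$ otherwise. The argument of $f_e$ in line 5 is then $\mathbb E\,D(u,i-\xi_e)$. Also,

$$
\mathbb E(1\pm\eta)^{\xi_e}=(1\pm\eta)^{k_e}(1\pm\eta\varphi_e)\le\exp(\pm\eta c_e/S).\tag{5}
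$$

**Lemma 5.** *Every computed level $i\ge(1+\eta)(c^*/S+\eta q)$ satisfies $D(t,i)\le T+1/8$.*

**Proof.** Let $p$ be a prefix of $p^*$ that ends at $v$. We show, for negative levels and for all computed levels, that

$$
D(v,i)\le f_p(0)+M\exp(\eta c(p)/S)(1+\eta)^{-i}.\tag{6}
$$

For $i<0$ the right side is at least $M$. For the empty prefix and $i\ge0$, the left side is zero. To extend a prefix by an edge $e$, substitute (6) into line 5 and apply (4). The last term of (6) is multiplied by $\mathbb E(1+\eta)^{\xi_e}$, and (5) completes the induction.

Now take $p=p^*$. Since $\ln(1+\eta)\ge\eta/(1+\eta)$, for the stated levels the last term is at most $M\exp(-\eta^2q)\le1/8$. □

The next proof uses conditional expectations, as does the path recovery in [1, Section 6].

**Lemma 6.** *If $D(t,i_0)\le T+1/4$, then in $O(nq)$ steps one can find a $T$-path $p$ with*

$$
c(p)/S\le\eta q+i_0/(1-\eta).
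$$

**Proof.** We build the walk backwards. We keep a node $v$, a level $i$, an integer $\Delta\le T$ and a number $\lambda>0$. Initially $(v,i,\Delta,\lambda)=(t,i_0,T,1/4)$. Two invariants are maintained. First, a traveller who is at $v$ by time $\Delta$ can follow the edges already chosen and reach $t$ by time $T$. Second,

$$
D(v,i)+\lambda\le\Delta+1/2.\tag{7}
$$

Inequality (7) implies $D(v,i)<M$, and hence $i\ge0$.

Let $v\ne s$. If the recorded choice is $D(v,i-1)$, decrease $i$ by one. Otherwise the choice is an edge $e=(u,v)$, and (7) reads

$$
\max\{\mathbb E\,D(u,i-\xi_e),\,a_e\}+d_e+\lambda\le\Delta+1/2.
$$

Integrality gives $a_e+d_e\le\Delta$. So a traveller who is at $u$ by time $\Delta-d_e$ reaches $v$ by time $\Delta$.

For each of the at most two values $j$ of $\xi_e$, put

$$
\lambda_j=\lambda\,\frac{(1-\eta)^j}{\mathbb E(1-\eta)^{\xi_e}}=\lambda\,\frac{(1-\eta)^{j-k_e}}{1-\eta\varphi_e}.
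$$

These numbers have expectation $\lambda$. Hence some $j$ satisfies $D(u,i-j)+\lambda_j\le\Delta-d_e+1/2$. Add $e$ to the walk and move to $(u,i-j,\Delta-d_e,\lambda_j)$.

Each move goes to an entry that was fixed earlier, so we reach $s$ within $n(3q+1)$ moves. There (7) and integrality give $\Delta\ge0$, so the walk is a $T$-path.

The chosen values $j$ sum to at most $i_0$. By (5) and (7), the final $\lambda$ satisfies

$$
\tfrac14(1-\eta)^{i_0}\exp(\eta c(p)/S)\le\lambda\le M.
$$

Take logarithms, and use $-\ln(1-\eta)\le\eta/(1-\eta)$ and $\ln4M\le\eta^2q$. □

**Theorem 5.** *Let $G$ be any directed graph, and let $T\ge1$, the delays and the finite window ends be integers. Suppose that $b_e=\infty$ for all edges, or that $a_e=-\infty$ for all edges. Then an $\varepsilon$-approximate solution can be found deterministically in time*

$$
O\bigl((m+n\log n)\log(mT)(\log\log n+\varepsilon^{-2})\bigr).
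$$

**Proof.** The second case reduces to the first by reversing the edges, exchanging $s$ and $t$, and measuring time backwards from $T$. Indeed, to reach the head of $e$ by time $T-x$, one must be at its tail by time

$$
\min\{b_e,T-x-d_e\}=T-\bigl(\max\{x,T-b_e-d_e\}+d_e\bigr).
$$

Thus the reversed edge has delay $d_e$, release time $T-b_e-d_e$, and no deadline.

Consider the first case. Since $\eta\le1/8$ and $\eta^2q\ge1$, Lemmas 5 and 6 give three facts about Algorithm IDP.

- If $c^*\le2L$, it succeeds, because $(1+\eta)(2+\eta)q\le3q$.
- Any path it returns costs at most $(\eta+3/(1-\eta))L\le4L$.
- If $L\le c^*$, any path it returns is $\varepsilon$-approximate.

For the third fact, Lemma 5 shows that the stopping level satisfies $Si_0\le((1+\eta)^2+\eta^2)c^*$. By Lemma 6, the cost is then at most

$$
\left(\eta+\frac{(1+\eta)^2+\eta^2}{1-\eta}\right)c^*\le(1+5\eta)c^*\le(1+\varepsilon)c^*.
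$$

As in [15], we locate $c^*$ using $\varepsilon=1$. Consider $L=2^jL_0$ for $0\le j\le\lceil\log_2n\rceil$. The last value succeeds. With $O(\log\log n)$ runs, binary search finds a successful $j$ such that either $j=0$ or $j-1$ fails. For this value, $L\le c^*\le4L$.

Now run the algorithm with this $L$ and the required $\varepsilon$. If it fails, then $2L<c^*\le4L$, and a run with $2L$ succeeds. In either case the result is $\varepsilon$-approximate. The time bound follows from $q=O(\varepsilon^{-2}\log(T+1))$ and Claim 1. □

Algorithm IDP does not need long numbers. One may round each $c_e/S$ up to a multiple of $1/n$, and each table entry up to a multiple of $1/(8n)$. This adds at most one to $c^*/S$ and at most $1/8$ to (6). One may also round $\lambda$ down at each move, with relative error at most $1/(2n(3q+1))$, which loses a factor of at most two overall. The constants above leave room for all three changes.

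## 4. Discussion

The factor $n$ in the scaling method can be replaced by logarithmic factors and a higher power of $1/\varepsilon$, with all time constraints kept exact, in two settings. One is arbitrary windows on graphs of bounded treewidth, where the complexity also remains independent of the numerical values. The other is general graphs with integer times and with only deadlines or only release times. We have not tried to optimize the powers of $1/\varepsilon$ or of the logarithms.

We do not obtain near-linear time for two-sided windows on general graphs, and neither method extends directly. Algorithm IDP relies on (4), which fails at a deadline. Algorithm AP treats all departure times at once, and on general graphs this includes answering many reachability queries. To see this, take a graph with pairs $(s_j,t_j)$, and add edges $(s,s_j)$ and $(t_j,t)$ with window $[j,j]$. Let all costs and delays be zero. A traveller who departs at time $j$ can arrive at time $j$ exactly when $s_j$ reaches $t_j$. Whether a single departure time admits a near-linear scheme on all graphs is left open.
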